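# Universality and Dimension of Intrinsic Barycentric Projections on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\mathbb R^n$, averaging the rows of an optimal transport plan produces a monotone map, whose graph has dimension at most $n$. You (2026) studied an intrinsic and a tangential version of this operation on Riemannian manifolds and left the regularity of the intrinsic one open. We determine the largest possible dimension of its graph on every Hadamard manifold. The answer is $n+\kappa$, where the integer $\kappa$ compares the ranks of two tangent covariance matrices. Moreover, every Borel map from a fixed $\kappa$-dimensional disc into a fixed ball is the intrinsic projection of a unique optimal plan. We show that $\kappa=0$ only in Euclidean space and, for $n\ge3$, that $\kappa=1$ only in hyperbolic space. On positive definite matrices, and for generic negatively curved metrics, $\kappa$ takes its largest possible value $n-1$. The graph of the tangential projection always has dimension at most $n$.

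## 1 Introduction

An optimal transport plan is highly ordered. Even when it splits mass, no exchange of destinations can lower its cost, and this confines it to a thin subset of the product space. Applications often replace the plan by a map that sends each source point to the average of its destinations. How much of the order survives?

In Euclidean space, the averaged map is again optimal, and its graph lies in an $n$-dimensional Lipschitz surface. On a manifold, You (2026) distinguishes two averages. The *intrinsic projection* $B_\pi$ takes the Fréchet mean of the destinations, and the *tangential projection* $\widetilde B_\pi$ averages their logarithms at the source. That paper proves that $B_\pi$ has a Borel version and represents the plan best under squared geodesic loss. It lists further regularity of $B_\pi$ as an open direction.

For an absolutely continuous source, $B_\pi$ is the optimal map of McCann (2001). The new question concerns singular sources, including empirical measures, whose mass can be split.

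We show that Borel measurability cannot be improved, even on Hadamard manifolds and even when the optimal plan is unique. On positive definite matrices, an arbitrary map from a piece of hypersurface into a ball is an intrinsic projection. In Euclidean space, only the component normal to the hypersurface could be prescribed freely. We also measure the extent of this freedom exactly.

We make four contributions.

1. We define an integer $\kappa(M)\in\{0,\dots,n-1\}$, the *rank excess*, and realize every Borel map from a $\kappa$-dimensional disc into a ball as an intrinsic projection. The construction applies to uniform $N\times qN$ transport problems, with $q$ independent of $N$.
2. We prove a matching covering bound, uniform over all optimal plans in a compact region. The largest dimension of the graph of $B_\pi$ is therefore exactly $n+\kappa$.
3. We characterize Euclidean and hyperbolic space by the two smallest values of $\kappa$.
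4. We prove that $\kappa=n-1$ on $\mathrm{SPD}(p)$ and for generic negatively curved metrics.

| Hadamard manifold of dimension $n$ | Largest graph dimension of $B_\pi$ |
|---|---|
| Euclidean space | $n$ |
| Hyperbolic space, or any nonflat surface | $n+1$ |
| Nonconstant curvature, $n\ge3$ | at least $n+2$ |
| $\mathbb H^{n-1}\times\mathbb R$, $n\ge3$ | $n+2$ |
| $\mathrm{SPD}(p)$ with $p\ge2$, or generic negative curvature | $2n-1$ |

Section 2 discusses earlier work, and Section 3 defines the rank excess. Section 4 constructs the plans, Section 5 gives the upper bound, and Section 6 computes $\kappa$. Section 7 states the limits of the results. Proofs are in Appendix A.

## 2 Background

Our arguments combine the convex structure of optimal plans with the geometry of sets of Fréchet means.

### 2.1 Monotonicity and rectifiability of optimal plans

In $\mathbb R^n$, the destinations of $x$ lie in the subdifferential of a convex potential. Their average does too, so the barycentric projection is an optimal map (Ambrosio et al., 2008, Chapter 12). Its graph lies in an $n$-dimensional Lipschitz surface by the parametrization of Minty (1962). McCann et al. (2012) extended this rectifiability to optimal plans for nondegenerate smooth costs. Our bound for $\widetilde B_\pi$ is their argument. It does not apply to $B_\pi$, because a Fréchet mean can leave the set determined by the subdifferential.

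Recent positive results on curved spaces concern other plans. Micheli et al. (2026) study convergence of barycentric projections of entropic plans on Hadamard manifolds. Gozlan et al. (2026) obtain a Lipschitz map from a weak transport problem on CAT(0) spaces.

In our construction, the destinations of $x$ lie on the exponential image of an affine subspace of $T_xM$. In dimension one these sets are the $c$-segments of Ma et al. (2005). They also occur as fibers in transport between unequal dimensions (Chiappori et al., 2017).

### 2.2 Sets of Fréchet means and covering estimates

The weighted means of finitely many points are studied by Pennec (2018) and Goodwin et al. (2024). The closest geometric precedent for our result is due to Lytchak and Petrunin (2022). They show that a convex set in a generic Riemannian manifold either lies in a geodesic or has interior. Our question differs because we average only once, and optimality restricts the points that may be averaged.

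The upper bound adapts the cap-covering argument of Ewald et al. (1970) to subdifferentials. It also uses the following form of the quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 9). Write $N_\varepsilon(S)$ for the least number of closed $\varepsilon$-balls covering $S$.

**Yomdin's theorem.** *Let $f$ be a $C^r$ map from a closed ball $\mathcal B\subset\mathbb R^m$ to $\mathbb R^n$, with $m\ge n$, $r\ge2$ and $\|f\|_{C^r}\le L$. Suppose that at every point the singular values of $df$, in decreasing order, are at most $\tau_1\ge\dots\ge\tau_n$. Then, for $0<\varepsilon\le1$,*
$$
N_\varepsilon(f(\mathcal B))\le C\varepsilon^{-m/r}\sum_{i=0}^n\frac{\tau_1\cdots\tau_i}{\varepsilon^i},
$$
*where $C$ depends only on $m,n,r,L$ and the radius of $\mathcal B$.*

## 3 Problem setup and the rank excess

### 3.1 Geometry, plans, and projections

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$. The cost $c=d^2/2$ is smooth, with $\nabla_xc(x,y)=-\log_xy$ and $\operatorname{Hess}_xc\ge I$. All measures are compactly supported probability measures.

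The Fréchet mean $b(\rho)$ of a measure $\rho$ is the unique solution $z$ of
$$
\int\log_zy\,d\rho(y)=0. \tag{1}
$$
It lies in every closed convex set containing $\operatorname{spt}\rho$. By the implicit function theorem, it depends smoothly on the atoms and weights of a finitely supported measure (see Karcher, 1977).

For a plan $\pi$ with marginals $\mu,\nu$ and conditional laws $\pi_x$, the two projections of You (2026) are
$$
B_\pi(x)=b(\pi_x),\qquad \widetilde B_\pi(x)=\exp_x\int\log_xy\,d\pi_x(y).
$$
They are defined only $\mu$-almost everywhere, so we work with the graph measures
$$
\Gamma_\pi=(\mathrm{id},B_\pi)_\#\mu,\qquad \widetilde\Gamma_\pi=(\mathrm{id},\widetilde B_\pi)_\#\mu.
$$
The dimension of a measure is the least Hausdorff dimension of a Borel set of full measure.

### 3.2 The rank excess

The tangential projection views the destinations from the source, while (1) views them from their mean. The two views can have different dimensions.

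**Definition 1 (Rank excess).** For finitely supported $\rho$, let $\operatorname{rk}_x\rho$ be the dimension of the affine hull of $\log_x(\operatorname{spt}\rho)$. Equivalently, it is the rank of the covariance of $(\log_x)_\#\rho$. Set
$$
\kappa=\kappa(M):=\max_{x,\rho}\bigl(\operatorname{rk}_{b(\rho)}\rho-\operatorname{rk}_x\rho\bigr).
$$

Taking $x=b(\rho)$ gives $\kappa\ge0$. Only Dirac masses have rank zero, so $\kappa\le n-1$.

It is convenient to restate the definition for an affine subspace $A\subset T_xM$. Call $z$ an *$A$-mean* if it is the mean of a finitely supported measure on $\exp_xA$, and put
$$
\mathcal L(z,A)=\operatorname{span}\{\log_z\exp_xv:v\in A\}\subset T_zM.
$$

**Lemma 2 (Affine form of the rank excess).**

(a) *Every $A$-mean $z$ satisfies $\dim\mathcal L(z,A)\le\dim A+\kappa$.*

(b) *There exist $x$, an affine subspace $A\subset T_xM$ of codimension $\kappa$, and an $A$-mean $z$ with $\mathcal L(z,A)=T_zM$.*

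(c) *Fix $x$ and $A$. If points $v_j\in A$ and probability weights $\lambda_j$ depend smoothly on parameters, then the differential of $b(\sum_j\lambda_j\delta_{\exp_xv_j})$ has rank at most $\dim A+\kappa$.*

Part (b) drives the construction, and part (c) drives the upper bound.

## 4 Universality of the intrinsic projection

To prescribe a projection, we need room to move the destinations without losing optimality. The following standard consequence of duality provides it.

**Lemma 3 (Optimality certificate).** *Let $\Sigma\subset M$ be compact and $\varphi:\Sigma\to\mathbb R$ continuous. Suppose that, for $\pi$-almost every $(x,y)$, the point $x$ is the unique minimizer of $c(\cdot,y)+\varphi$ on $\Sigma$. Then $\pi$ is the unique optimal plan between its marginals.*

### 4.1 A hyperbolic example

In hyperbolic space the construction is explicit and works at any scale. Let $\gamma$ be a unit-speed geodesic in $\mathbb H^n$, and let $\gamma(t(y))$ be its nearest point to $y$.

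**Proposition 4 (Forward maps are projections).** *Let $\mu$ be supported on a compact segment $\gamma(I)$, and let $\eta>0$. Let $T:\gamma(I)\to\mathbb H^n$ be any bounded Borel map with $t(T(\gamma(s)))\ge s+\eta$. Then $T=B_\pi$ for a plan $\pi$ with source $\mu$ that is the unique optimal plan between its marginals. Each source point has two destinations.*

For example, the order-reversing map $\gamma(s)\mapsto\gamma(3-s)$, $0\le s\le1$, is the intrinsic projection of an optimal plan.

### 4.2 Prescribing the projection

On a general manifold, the geodesic is replaced by a disc of dimension $\kappa$.

**Theorem 5 (Universality).** *Suppose $\kappa\ge1$. There exist a smooth closed $\kappa$-dimensional disc $\Sigma\subset M$, an open ball $U\subset M$, a compact set $K$, and an integer $q$ with the following property. For every measure $\mu$ on $\Sigma$ and every Borel map $T:\Sigma\to U$, there is a measure $\nu$ on $K$ such that:*

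(i) *the optimal plan $\pi$ from $\mu$ to $\nu$ is unique;*

(ii) *each conditional law is uniform on $q$ distinct points;*

(iii) *$B_\pi=T$ almost everywhere;*

(iv) *$\widetilde B_\pi$ is an optimal map from $\mu$ to $(\widetilde B_\pi)_\#\mu$.*

*The theorem also holds with (ii) replaced by the assertion that $\nu$ has a bounded density on $M$ whenever $\mu$ has a bounded density on $\Sigma$.*

The same plan can thus have an arbitrary intrinsic projection and an optimal tangential projection. Since $\Sigma$, $U$ and $q$ do not depend on $\mu$, the theorem applies to discrete problems of every size.

**Corollary 6 (Arbitrary row outputs).** *For any distinct $x_1,\dots,x_N\in\Sigma$ and any $z_1,\dots,z_N\in U$, there are $qN$ distinct target points in $K$ for which the transport problem with uniform weights has a unique solution, and $B_\pi(x_i)=z_i$ for all $i$.*

All rows may have the same mean. Alternatively, $x_i\mapsto z_i$ may be the most expensive matching between the two lists.

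## 5 Dimension of the projected graph

We now show that the construction cannot be enlarged. The destinations of each source lie in a convex subdifferential, but these sets can vary greatly in shape and orientation. The next lemma groups them into ellipsoids of bounded total volume.

**Lemma 7 (Covering whole subdifferentials).** *Let $K\subset K'\subset\mathbb R^n$ be concentric closed balls whose radii differ by one. Let $u:K'\to\mathbb R$ be $L$-Lipschitz and $1$-strongly convex. For $0<\varepsilon\le1$, there are finitely many points $x_j\in K$ and ellipsoids $E_j\subset B(0,C)$ such that:*

(a) *all semiaxes are at least $\varepsilon$, and $\sum_j\operatorname{vol}E_j\le C$;*

(b) *every $x\in K$ has an index $j$ with $|x-x_j|\le3\varepsilon$ and $\partial u(x)\subset E_j$.*

*The constant $C$ depends only on $n$ and $L$.*

By Lemma 2(c), taking means adds at most $\kappa$ dimensions to an affine subspace. Yomdin's theorem turns this into a covering estimate for each ellipsoid.

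**Theorem 8 (Uniform covering bound).** *For every compact $K\subset M$ and every $\delta>0$, there is a constant $C$ such that every optimal plan supported in $K\times K$ satisfies*
$$
N_\varepsilon(\operatorname{spt}\Gamma_\pi)\le C\varepsilon^{-n-\kappa-\delta},
\qquad
N_\varepsilon(\operatorname{spt}\widetilde\Gamma_\pi)\le C\varepsilon^{-n}
\qquad(0<\varepsilon\le1).
$$

The exponent $n+\kappa$ is sharp already for discrete plans. Indeed, Corollary 6 allows order $\varepsilon^{-n-\kappa}$ pairs $(x_i,z_i)$ at mutual distance greater than $2\varepsilon$. It is also attained by a single plan.

**Corollary 9 (Exact dimension).** *On every Hadamard manifold,*
$$
\max_{\pi\ \mathrm{optimal}}\dim\Gamma_\pi=n+\kappa(M).
$$
*Moreover, the disc in Theorem 5 cannot have dimension greater than $\kappa$.*

## 6 The rank excess of particular geometries

It remains to compute $\kappa$. For $w\in T_xM$, let $H_w$ be the Hessian at $x$ of $c(\cdot,\exp_xw)$, and put $\mathcal E(w)=H_w-I$. Write $R_wv=R(v,w)v'$ with $v'=w$ for the Jacobi operator, signed so that $\langle R_wv,v\rangle$ is the sectional curvature for orthonormal $v,w$.

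### 6.1 Rigidity of the smallest values

Moving a linear subspace slightly away from the origin gives a lower bound.

**Lemma 10 (First-order test).** *For every linear subspace $W\subset T_xM$ and every $v\in T_xM$, the space*
$$
W+\operatorname{span}\{\mathcal E(w)v:w\in W\}
$$
*has dimension at most $\dim W+\kappa$. It contains $R_wv$ for every $w\in W$.*

This test detects any curvature, and for $n\ge4$ it detects any failure of constant curvature. Dimension three needs an additional argument.

**Theorem 11 (Rigidity).**

(a) *$\kappa(M)=0$ if and only if $M$ is Euclidean.*

(b) *For $n\ge3$, $\kappa(M)=1$ if and only if $M$ has constant negative curvature.*

(c) *For $n\ge3$, $\kappa(\mathbb H^{n-1}\times\mathbb R)=2$.*

Since $\kappa\le n-1$, this determines $\kappa$ for every Hadamard manifold of dimension two or three.

### 6.2 Manifolds with the largest value

Symmetry does not in general keep $\kappa$ small.

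**Theorem 12 (Positive definite matrices).** *For $p\ge2$, the affine-invariant manifold $\mathrm{SPD}(p)$, of dimension $n=p(p+1)/2$, has $\kappa=n-1$.*

On $\mathrm{SPD}(22)$, the space of the EEG experiment in You (2026), optimal plans have dimension at most $253$. The graphs of their intrinsic projections reach dimension $505$, in a product space of dimension $506$.

The hypersurface need not be special. The proofs allow $\Sigma$ to be a small piece of any smooth hypersurface with a normal $Z$ at some point $x$ such that $x^{-1/2}Zx^{-1/2}$ has nonzero trace and distinct nonzero eigenvalue gaps.

The largest value is also typical.

**Proposition 13 (Generic metrics).** *The condition $\kappa=n-1$ is open among Hadamard metrics on $M$ in the $C^\infty_{\mathrm{loc}}$ topology. If all sectional curvatures at some point are negative, it can be achieved by an arbitrarily $C^\infty$-small perturbation supported near that point.*

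## 7 Conclusion

One integer governs two forms of irregularity. The rank excess is the largest dimension of a disc on which the intrinsic projection can be prescribed freely. It is also the largest amount by which the dimension of the projected graph can exceed $n$. The variational optimality established by You (2026) therefore comes with a loss of structure on every nonflat Hadamard manifold, whereas the tangential projection keeps the Euclidean dimension bound.

These are worst-case results for compactly supported plans, and they do not say that typical samples give irregular projections. We have not estimated the row size $q$ or the radius of $U$ in Theorem 5. We also leave open whether the factor $\varepsilon^{-\delta}$ in Theorem 8 can always be removed, and what the dimension is when Fréchet means are not unique.

## References

- L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
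- P.-A. Chiappori, R. J. McCann, and B. Pass. Multi- to one-dimensional optimal transport. *Comm. Pure Appl. Math.* 70, 2017.
- G. Ewald, D. G. Larman, and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.
- A. Goodwin, A. S. Lewis, G. López-Acedo, and A. Nicolae. Recognizing weighted means in geodesic spaces. arXiv:2406.03913, 2024.
- N. Gozlan, H. Malamut, and S. Ohta. A Brenier–Strassen theorem on CAT($\kappa$) spaces. arXiv:2607.26671, 2026.
- H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30, 1977.
- A. Lytchak and A. Petrunin. About every convex set in any generic Riemannian manifold. *J. Reine Angew. Math.* 782, 2022.
- X.-N. Ma, N. S. Trudinger, and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* 177, 2005.
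- R. J. McCann. Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.* 11, 2001.
- R. J. McCann, B. Pass, and M. Warren. Rectifiability of optimal transportation plans. *Canad. J. Math.* 64, 2012.
- A. Micheli, S. Sapora, A. Monod, and S. Bhatt. Entropic Riemannian neural optimal transport. arXiv:2605.04255, 2026.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- X. Pennec. Barycentric subspace analysis on manifolds. *Ann. Statist.* 46, 2018.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
- K. You. Barycentric projections of optimal transport plans on Riemannian manifolds. arXiv preprint, June 2026.

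## A Proofs of theoretical results

### A.1 Proof of Lemma 2

(a) Write $z=b(\rho)$ with $\rho$ finitely supported on $\exp_xA$. Choose $y_1,\dots,y_m\in\exp_xA$ whose logarithms at $z$ form a basis of $\mathcal L(z,A)$. Mix a small mass at each $y_j$ into $\rho$, obtaining $\rho'$ with mean $z'$ near $z$.

The vectors $\log_{z'}y_j$ remain independent. By (1), the affine hull of $\log_{z'}(\operatorname{spt}\rho')$ contains zero, so $\operatorname{rk}_{z'}\rho'\ge m$. Since $\operatorname{rk}_x\rho'\le\dim A$, we get $m\le\dim A+\kappa$.

(b) Take a maximizer $(x,\rho)$ in Definition 1. Let $z=b(\rho)$, and let $A$ be the affine hull of $\log_x(\operatorname{spt}\rho)$. Then equality holds in (a).

The map $\log_z\circ\exp_x$ is onto $T_zM$. If $\mathcal L(z,A)\ne T_zM$, enlarge $A$ by a point whose image lies outside $\mathcal L(z,A)$. This raises $\dim A$ by one and $\dim\mathcal L$ by at least one, and $z$ remains an $A$-mean. Equality in (a) therefore persists. Repeat until $\mathcal L(z,A)=T_zM$.

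(c) Put $\ell_z=\log_z\circ\exp_x|_A$. Differentiating (1) gives
$$
H\dot z=\sum_j\dot\lambda_j\,\ell_z(v_j)+\sum_j\lambda_j\,(d\ell_z)_{v_j}\dot v_j,
\qquad
H=\sum_j\lambda_j\operatorname{Hess}_zc(z,\exp_xv_j)\ge I. \tag{2}
$$
The right side of the first equation lies in $\mathcal L(z,A)$. Hence $\dot z\in H^{-1}\mathcal L(z,A)$, and (a) applies. ∎

### A.2 Proof of Lemma 3

Let $g(y)=\min_\Sigma(c(\cdot,y)+\varphi)$. Every plan $\pi'$ with the same marginals satisfies
$$
\int c\,d\pi'\ge\int g\,d\nu-\int\varphi\,d\mu=\int c\,d\pi.
$$
Equality forces $x$ to minimize $c(\cdot,y)+\varphi$ for $\pi'$-almost every $(x,y)$. This minimizer is unique for $\nu$-almost every $y$, so $\pi'=\pi$. ∎

### A.3 Proof of Proposition 4

Normalize the curvature to $-1$, and fix $P>\sup_s d(\gamma(s),T(\gamma(s)))$. Given $s$, put $z=T(\gamma(s))$. Take the geodesic through $z$ that meets $\gamma$ orthogonally, using a fixed parallel normal field if $z$ lies on $\gamma$.

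For $y$ on this geodesic and $r=d(\gamma(s),y)$, the right-triangle formula gives
$$
\langle\log_{\gamma(s)}y,\gamma'(s)\rangle=r\coth r\,\tanh(t(z)-s).
$$
This quantity is less than $P$ at $z$, and it increases strictly to infinity as $y$ moves away from $\gamma$ in either direction. It therefore equals $P$ at exactly two points $y_\pm$, one on each side of $z$. Both lie within distance $P/\tanh\eta$ of $\gamma(s)$.

Let $\pi_{\gamma(s)}$ be the measure on $\{y_-,y_+\}$ with mean $z$. This defines a Borel kernel with bounded support. The strictly convex function $s'\mapsto c(\gamma(s'),y_\pm)+Ps'$ has zero derivative at $s$. Lemma 3 applies with $\varphi(\gamma(s))=Ps$. ∎

### A.4 Proof of Theorem 5 and Corollary 6

Take $x_0$, $A$ and $z=b(\rho)$ from Lemma 2(b). Write $A=v_0+W$, where $v_0\in W^\perp$ and $\dim W^\perp=\kappa$.

**Step 1: a row whose mean moves in every direction.** The set $\ell_z(A)$ spans $T_zM$ and has zero in its convex hull, so it lies in no affine hyperplane. Since $A$ is connected, there are $v_1,\dots,v_n\in A$ for which the images of $(d\ell_z)_{v_j}$ together span $T_zM$. This remains true at points near $z$.

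For large $q$, choose $v_{n+1},\dots,v_q$ from $\log_{x_0}(\operatorname{spt}\rho)$, with frequencies approaching the weights of $\rho$. The mean of $q^{-1}\sum_j\delta_{\exp_{x_0}v_j}$ then tends to $z$. By (2), its differential with respect to $(v_1,\dots,v_q)\in A^q$ is onto for large $q$.

Fix such a $q$, and perturb the $v_j$ within $A$ to make them distinct. Write $v_j=v_0+w_j^0$, and fix $R>\max_j|w_j^0|$.

**Step 2: admissible destinations.** Let $\sigma$ be a smooth embedding of a closed ball $\mathcal B\subset T_{x_0}M$ about zero, with $\sigma(0)=x_0$ and $d\sigma_0=I$. One may take $\sigma=\exp_{x_0}$, or arrange that $\sigma$ maps $\mathcal B\cap W^\perp$ into any given submanifold tangent to $W^\perp$.

Let $K$ be the closed ball of radius $|v_0|+R+1$ about $x_0$. Choose $\Lambda$ so that
$$
f_y(a)=c(\sigma(a),y)+\langle v_0,a\rangle+\tfrac\Lambda2|a|^2
$$
is $1$-strongly convex on $\mathcal B\cap W^\perp$ for every $y\in K$. For $a\in\mathcal B\cap W^\perp$ and $w\in W$, define
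$$
Y(a,w)=\exp_{\sigma(a)}\bigl((d\sigma_a^*)^{-1}(v_0+\Lambda a+w)\bigr).
$$
For small $r$, we have $Y(a,w)\in K$ whenever $|a|\le r$ and $|w|\le R$. The gradient of $f_y$ is
$$
\nabla f_y(a)=-\operatorname{pr}_{W^\perp}d\sigma_a^*\log_{\sigma(a)}y+v_0+\Lambda a,
$$
and it vanishes when $y=Y(a,w)$. Thus $a$ is the unique minimizer of $f_{Y(a,w)}$. By Lemma 3, every plan concentrated on
$$
G=\{(\sigma(a),Y(a,w)):|a|\le r,\ |w|\le R\}
$$
is the unique optimal plan between its marginals.

**Step 3: prescribing the mean.** Put
$$
\Phi(a,w_1,\dots,w_q)=b\Bigl(\frac1q\sum_j\delta_{Y(a,w_j)}\Bigr).
$$
By Step 1, its differential in the $w$ variables is onto at $(0,w_1^0,\dots,w_q^0)$. After decreasing $r$, the implicit function theorem gives a ball $U$ and smooth functions $w_j(a,\zeta)$ such that
$$
\Phi(a,w_1(a,\zeta),\dots,w_q(a,\zeta))=\zeta\qquad(|a|\le r,\ \zeta\in U).
$$
We may assume that the $w_j(a,\zeta)$ are distinct and have norm less than $R$.

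Let $\Sigma=\sigma(\{a\in W^\perp:|a|\le r\})$. For $x=\sigma(a)$, let $\pi_x$ be uniform on the points $Y(a,w_j(a,T(x)))$. The resulting plan is concentrated on $G$ and satisfies (i)–(iii).

The vector $\log_{\sigma(a)}Y(a,w)$ is affine in $w$. Hence $\widetilde B_\pi(x)=Y(a,q^{-1}\sum_jw_j)$, whose graph lies in $G$. This proves (iv).

Each destination determines its source as the minimizer of $f_y$. Distinct sources therefore have disjoint sets of destinations, which gives Corollary 6.

**Step 4: bounded target density.** Replace each atom $Y(a,w_j)$ by the law of $Y(a,w_j+\eta\xi)$, where $\xi$ is uniform on the unit ball of $W$. The mean is smooth in $\eta$, so Step 3 applies for a small fixed $\eta>0$.

If $\mu$ has bounded density, then $\nu$ is the image under $Y$ of a bounded density on $W^\perp\times W$. The inverse of $Y$ on its image is Lipschitz. Indeed, strong convexity makes $a$ a Lipschitz function of $y$, and $w=d\sigma_a^*\log_{\sigma(a)}y-v_0-\Lambda a$. Thus $\nu$ has bounded density. ∎

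### A.5 Proof of Lemma 7

For $x\in K$, define
$$
D_x(p)=u(x)-p\cdot x-\min_{x'\in K'}\bigl(u(x')-p\cdot x'\bigr),
\qquad S_x=\{p:D_x(p)\le\varepsilon^2\}.
$$
The function $D_x$ is convex and nonnegative, and its zero set is $\partial u(x)$. The difference of any two such functions is affine.

Testing with $x'=x+p/|p|$ gives $D_x(p)\ge|p|-L$. For $p_x\in\partial u(x)$, strong convexity gives $D_x(p)\le|p-p_x|^2/2$. Therefore
$$
B(p_x,\varepsilon)\subset S_x\subset B(0,L+1).
$$
If $p\in S_x\cap S_{x'}$, strong convexity of $u-\langle p,\cdot\rangle$ at the midpoint gives $|x-x'|^2\le8\varepsilon^2$.

By John's theorem there is an ellipsoid $J_x$ with $J_x\subset S_x\subset nJ_x$, where ellipsoids are dilated about their centers. Choose a maximal family $(x_j)$ for which the sets $\frac12J_{x_j}$ are disjoint. These sets lie in $B(0,L+1)$ and have volumes bounded below. The family is therefore finite, and its total volume is at most $C$.

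Set $t=4(n+1)$ and $E_j=2tnJ_{x_j}$. Then $S_{x_j}\subset E_j\subset B(0,C)$, and (a) follows.

Given $x\in K$, maximality provides $j$ and a point $p^*\in\frac12J_x\cap\frac12J_{x_j}$. In particular, $|x-x_j|\le3\varepsilon$. The affine function
$$
h=D_{x_j}-D_x+\varepsilon^2
$$
is nonnegative on $J_x$, and $h(p^*)\le2\varepsilon^2$. In coordinates where $J_x$ is the unit ball, write $h(p)=\alpha+\beta\cdot p$. Then $|\beta|\le\alpha$ and $\alpha/2\le2\varepsilon^2$. Hence $h\le t\varepsilon^2$ on $nJ_x$.

Every $p\in\partial u(x)$ thus satisfies $D_{x_j}(p)\le t\varepsilon^2$. By convexity, $p_{x_j}+(p-p_{x_j})/t\in S_{x_j}$. Both this point and $p_{x_j}$ lie in $nJ_{x_j}$, so $p\in(2t-1)nJ_{x_j}\subset E_j$. ∎

### A.6 Proof of Theorem 8

Enlarge $K$ to a closed geodesic ball, and identify $M$ with $\mathbb R^n$ by normal coordinates at its center. Coordinate and geodesic distances are comparable on compact sets. All constants below are independent of $\pi$ and $\varepsilon$.

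**Step 1: a convex potential.** By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous function $g$ on $\operatorname{spt}\nu$ such that $y$ minimizes $c(x,\cdot)-g$ whenever $(x,y)\in\operatorname{spt}\pi$. Let $K'$ be as in Lemma 7. For large $\Lambda$, the functions
$$
x\mapsto\tfrac\Lambda2|x|^2-c(x,y)+g(y),\qquad y\in\operatorname{spt}\nu,
$$
are $1$-strongly convex and $L$-Lipschitz on $K'$, with $\Lambda$ and $L$ depending only on $K$. Their maximum $u$ has the same properties.

Let $\mathsf g(x)$ be the matrix of the metric, and put
$$
Y(x,p)=\exp_x\bigl(\mathsf g(x)^{-1}(p-\Lambda x)\bigr).
$$
For $(x,y)\in\operatorname{spt}\pi$, the gradient $\Lambda x+\mathsf g(x)\log_xy$ of the active function belongs to $\partial u(x)$. Thus $\pi_x$ is supported on $Y(x,\partial u(x))$ for almost every $x$.

Subdifferentials are convex, so $\widetilde B_\pi(x)=Y(x,\bar p(x))$ for some $\bar p(x)\in\partial u(x)$. Strong convexity gives $|x-x'|\le|\bar p(x)-\bar p(x')|$. The tangential graph is therefore a Lipschitz image of a subset of $B(0,L)$, which proves the second bound.

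**Step 2: reduction to one ellipsoid.** Apply Carathéodory's theorem to (1). It shows that $B_\pi(x)$ is a weighted mean of $n+1$ points $Y(x,p_i)$ with $p_i\in\partial u(x)$.

Take $j$ from Lemma 7. Replacing $x$ by $x_j$ in these points moves their mean by at most $C\varepsilon$. Consequently, $(x,B_\pi(x))$ lies within $C\varepsilon$ of $\{x_j\}\times Z_j$, where $Z_j$ is the set of weighted means of $n+1$ points of $Y(x_j,E_j)$.

**Step 3: covering $Z_j$.** Write $E_j=e+Q\,B(0,1)$, where $Q$ has singular values $C\ge r_1\ge\dots\ge r_n\ge\varepsilon$. Fix a smooth map $\lambda$ from $\mathbb R^n$ to the closed probability simplex in $\mathbb R^{n+1}$ that maps a bounded set onto it. Squaring the components of the spherical-coordinate parametrization of $S^n$ gives such a map. Define
$$
f_Q(\xi_0,\dots,\xi_n,\theta)=b\Bigl(\sum_{i=0}^n\lambda_i(\theta)\,\delta_{Y(x_j,e+Q\xi_i)}\Bigr).
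$$
Then $Z_j\subset f_Q(\mathcal B)$ for a fixed ball $\mathcal B\subset\mathbb R^m$, where $m=n(n+2)$.

The map is jointly smooth in its arguments and in $(x_j,e,Q)$, and these parameters stay in a fixed compact set. Its $C^r$ norm on $\mathcal B$ is therefore uniformly bounded for each $r$, and $df_Q$ is uniformly Lipschitz in $Q$.

For $0\le k<n$, let $Q_k$ be the truncation of $Q$ to its $k$ largest singular values, so that $\|Q-Q_k\|=r_{k+1}$. The atoms in $f_{Q_k}$ lie on the exponential image of a fixed $k$-dimensional affine subspace of $T_{x_j}M$. By Lemma 2(c),
$$
\operatorname{rank}df_{Q_k}\le k+\kappa,
\qquad\text{while}\qquad
\|df_Q-df_{Q_k}\|\le Cr_{k+1}.
$$
Hence the $i$th singular value of $df_Q$ is at most $Cr_{i-\kappa}$ for $i>\kappa$. The first $\kappa$ are bounded by a constant.

Apply Yomdin's theorem with $r\ge m/\delta$. Since every $r_i/\varepsilon$ is at least one,
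$$
N_\varepsilon(Z_j)\le C\varepsilon^{-\delta-\kappa}\prod_{i=1}^n\frac{r_i}{\varepsilon}
\le C\varepsilon^{-n-\kappa-\delta}\operatorname{vol}E_j.
$$
Summing over $j$ and using Step 2 covers a set of full $\Gamma_\pi$-measure by the required number of closed balls. Their union contains the support. ∎

### A.7 Proof of Corollary 9

Theorem 8 gives $\dim\Gamma_\pi\le n+\kappa$. If $\kappa=0$, the identity plan on a ball attains this bound.

Suppose every Borel map from an $m$-dimensional disc into a ball can be realized, where $m\ge1$. In bi-Lipschitz coordinates, the disc contains $[0,1]^m$ and the ball contains $[0,1]^n$. Let $\mu$ be Lebesgue measure on $[0,1]^m$. For $1\le i\le n$ and $j\ge1$, define the $j$th binary digit of $T_i(a)$ to be the digit of $a_1$ in position $(nj+i)^2$.

Up to a null set, membership of $(a,T(a))$ in a dyadic cube of side $2^{-l}$ prescribes $(m+n)l$ digits of $a$. At most $\sqrt l$ of these are counted twice. The cube therefore has mass at most $2^{-(m+n)l+\sqrt l}$.

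By the mass distribution principle, the graph measure has dimension $m+n$. Theorem 8 forces $m\le\kappa$, and Theorem 5 allows $m=\kappa$. ∎

### A.8 Proof of Lemma 10

For $a,a'\in T_xM$, put
$$
F(a,a')=-\partial_a\,c(\exp_xa,\exp_xa')=(d\exp_x)_a^*\log_{\exp_xa}\exp_xa'.
$$
Then $F(a,a')=a'-H_{a'}a+O(|a|^2)$, and hence
$$
F(\varepsilon v,\varepsilon v+w)=w-\varepsilon\,\mathcal E(w)v+O(\varepsilon^2). \tag{3}
$$
Since $F$ is smooth, this expansion may be differentiated in $w$. We also use the standard Jacobi-field expansion
$$
\mathcal E(sw)=-\tfrac13s^2R_w+O(s^3). \tag{4}
$$

Take $A=\varepsilon v+W$ and $z=\exp_x(\varepsilon v)$, which is an $A$-mean. By Lemma 2(a), the vectors (3), for $w\in W$, span a space of dimension at most $\dim W+\kappa$.

Multiply their $W^\perp$ components by $1/\varepsilon$ and let $\varepsilon\to0$. Rank cannot increase in the limit, so the same bound holds for the vectors
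$$
w-\operatorname{pr}_{W^\perp}\mathcal E(w)v,\qquad w\in W.
$$
Their span contains $W$, by differentiation at $w=0$. It is therefore the space in the statement. The last assertion follows from (4). ∎

### A.9 Proof of Theorem 11

**Upper bounds.** In Euclidean space, rank does not depend on the base point, so $\kappa=0$.

In hyperbolic space, if $\operatorname{rk}_x\rho=k$, then $x$ and $\operatorname{spt}\rho$ lie in a complete totally geodesic submanifold of dimension at most $k+1$. It contains $b(\rho)$, so $\kappa\le1$. The same argument in the first factor gives $\kappa(\mathbb H^{n-1}\times\mathbb R)\le2$.

**Nonflat manifolds.** If $R_wv\ne0$, then $R_wv\perp w$, and Lemma 10 with $W=\mathbb Rw$ gives $\kappa\ge1$. This proves (a).

It remains to show that $\kappa\le1$ and $n\ge3$ force constant curvature. By Schur's theorem, it suffices to prove that all planes at each point $x$ have the same curvature.

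**The case $n\ge4$.** Fix $v\ne0$. We show that all planes containing $v$ have the same curvature. This is clear if $R_wv=0$ for all $w$.

Otherwise, $\Pi_w=\operatorname{span}(w,R_wv)$ is a plane for an open dense set of $w$. Lemma 10 with $W=\operatorname{span}(w,w')$ shows that any two of these planes share a line. A family of pairwise intersecting planes either lies in one three-dimensional space or has a common line. Density excludes the first alternative, so all $\Pi_w$ contain a unit vector $e$. Since $R_wv\perp w$, on a dense set we have
$$
R_wv=\lambda(w)\bigl(|w|^2e-\langle e,w\rangle w\bigr).
$$

Use orthonormal coordinates with $e=e_1$. The components $P_i(w)$ of $R_wv$ are quadratic forms, and they satisfy the polynomial identity
$$
w_1w_2P_1=-(w_2^2+\dots+w_n^2)P_2.
$$
Thus $w_1w_2$ divides $P_2$, and $\lambda=-P_2/(w_1w_2)$ is a nonzero constant. The formula for $R_wv$ now holds for all $w$. Setting $w=v$ shows that $e$ is parallel to $v$, so all planes containing $v$ have the same curvature. Any two planes both meet some third plane in a line, which proves the claim.

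**The case $n=3$.** Call a plane $\Pi$ *invariant* if $R(\Pi,\Pi)\Pi\subset\Pi$. We first prove that $\Pi_w=\operatorname{span}(w,R_wv)$ is invariant whenever $R_wv\ne0$.

Put $y(s)=\exp_x(\varepsilon v+sw)$ and $\ell(s)=\log_{y(0)}y(s)$. By (3) and (4), the vectors $\ell'(0)$ and $\ell''(0)$ are independent for small $\varepsilon>0$, and their span $\Pi^\varepsilon$ tends to $\Pi_w$. In particular, $y$ has nonzero geodesic curvature near $s=0$.

Let $\Psi(s_1,s_2,t)$ be the point at fraction $t$ along the geodesic from $y(s_1)$ to $y(s_2)$. It is a two-point mean, so Lemma 2(c) gives $\operatorname{rank}d\Psi\le2$. Moreover,
$$
\Psi(0,s,t)=\exp_{y(0)}(t\ell(s)),
\qquad
\ell(s)\wedge\ell'(s)=\tfrac12s^2\,\ell'(0)\wedge\ell''(0)+O(s^3).
$$
For small $s\ne0$, the rank is therefore two near $(0,s,\frac12)$. By the constant rank theorem, $\Psi$ is locally a submersion onto a surface $S$, with curves as fibers.

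Each fiber gives a continuous family of chords through one point of $S$, and these chords lie locally in $S$. Their directions are not all equal. Otherwise they would lie on one geodesic, and since $(s_1,s_2)$ is nonconstant along a fiber, that geodesic would contain an arc of $y$.

The second fundamental form of $S$ thus vanishes in infinitely many directions at each point, so it vanishes identically. Tangent planes of a totally geodesic surface are invariant. Letting $s\to0$ shows that $\Pi^\varepsilon$ is invariant, and letting $\varepsilon\to0$ gives the same for $\Pi_w$.

In dimension three, the unit normal $e$ of an invariant plane is a Ricci eigenvector, and the plane has curvature $\frac12\mathrm{scal}-\mathrm{Ric}(e,e)$. Invariant planes at $x$ therefore have at most three different curvatures.

Now let $w$ be a unit vector and $v$ an eigenvector of $R_w$ with nonzero eigenvalue. That eigenvalue is the curvature of the invariant plane $\Pi_w$. Hence $\mathrm{Ric}(w,w)=\operatorname{tr}R_w$ takes finitely many values on the unit sphere, and by continuity it is constant. In dimension three, this makes all sectional curvatures at $x$ equal. Parts (b) and (c) follow. ∎

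### A.10 Proof of Theorem 12

Let $D=\operatorname{diag}(d_1,\dots,d_p)$ have nonzero trace and distinct nonzero gaps $|d_i-d_j|$, $i<j$. For example, take $d_i=2^i$. Let $X$ have zero diagonal and all other entries equal to one.

Take $x=I$, $A=\varepsilon X+\mathbb RD$, and the $A$-mean $z=e^{\varepsilon X}$. Up to congruence by $z^{1/2}$, the vectors spanning $\mathcal L(z,A)$ are
$$
L(s)=\log\bigl(e^{-\varepsilon X/2}e^{\varepsilon X+sD}e^{-\varepsilon X/2}\bigr).
$$
By Lemma 2(a), it suffices to show that the $n$ functions $L_{ij}(s)$, $i\le j$, are linearly independent for some $\varepsilon$. Put
$$
t_{ij}=\tfrac12s(d_i-d_j),\qquad f(t)=t\coth t-1,\qquad h(t)=\frac{f(t)-f(t)^2}{2t}.
$$
We claim that, for fixed $s\ne0$ and $i\ne j$,
$$
\operatorname{tr}L=s\operatorname{tr}D,\qquad
L_{ij}=-\varepsilon f(t_{ij})+O(\varepsilon^2),\qquad
L_{ii}=sd_i+\varepsilon^2\sum_{k\ne i}h(t_{ik})+O(\varepsilon^3). \tag{5}
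$$

The first identity follows by taking determinants. For the second, differentiate $e^L$ at $\varepsilon=0$:
$$
d\exp_{sD}(\partial_\varepsilon L)=d\exp_{sD}(X)-\tfrac12(Xe^{sD}+e^{sD}X).
$$
The map $d\exp_{sD}$ multiplies the $(i,j)$ entry by $(e^{sd_i}-e^{sd_j})/(sd_i-sd_j)$. Dividing by this factor gives $\partial_\varepsilon L_{ij}=1-t_{ij}\coth t_{ij}$.

For the third, temporarily let the off-diagonal entries of $X$ vary. The entry $L_{ii}$ is unchanged when $X$ is conjugated by a diagonal sign matrix. Its Taylor expansion in $X$ therefore has no linear term, and its quadratic term contains only the squares $X_{jk}^2$. Each coefficient can be computed in a single $2\times2$ block.

In that block, subtract a scalar matrix so that $sD=\operatorname{diag}(t,-t)$. Then $L$ is traceless, with eigenvalues $\pm\omega$ and $\omega^2=L_{11}^2+L_{12}^2$. With $\tau=(t^2+\varepsilon^2)^{1/2}$, taking half the trace of $e^L$ gives
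$$
\cosh\omega=\cosh\varepsilon\cosh\tau-\varepsilon\sinh\varepsilon\,\frac{\sinh\tau}{\tau}.
$$
Expanding yields $\omega^2=t^2+\varepsilon^2f(t)+O(\varepsilon^4)$. Subtracting $L_{12}^2$ gives $L_{11}=t+\varepsilon^2h(t)+O(\varepsilon^3)$, which proves (5).

By (5), the span of the entries of $L$ contains $n$ functions that converge pointwise, as $\varepsilon\to0$, to
$$
s,\qquad f(t_{ij})\quad(i<j),\qquad \sum_{k\ne i}h(t_{ik})\quad(i<p). \tag{6}
$$
We check that these limits are independent. The function $f$ is even and $h$ is odd, so a linear relation splits by parity.

Both functions are meromorphic, with nearest poles at $\pm\pi\sqrt{-1}$. In a nontrivial combination of the $f(t_{ij})$, $i<j$, the term with the largest gap has a pole that no other term cancels. The same holds for the $h(t_{ij})$, even after adding a multiple of $s$. Finally, with $\alpha_p=0$,
$$
\sum_{i<p}\alpha_i\sum_{k\ne i}h(t_{ik})=\sum_{i<j}(\alpha_i-\alpha_j)h(t_{ij}),
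$$
and the coefficients on the right all vanish only if every $\alpha_i$ is zero.

The functions (6) therefore have a nonzero evaluation determinant at some $n$ nonzero real values of $s$. This determinant remains nonzero for small $\varepsilon>0$. ∎

### A.11 Proof of Proposition 13

By Lemma 2, $\kappa=n-1$ holds exactly when there are a line $A$, an $A$-mean $z$, and $v_1,\dots,v_n\in A$ for which the vectors $\log_z\exp_xv_j$ are independent. Exponentials, logarithms and finite means depend continuously on the Hadamard metric. The condition is therefore open.

Now let $x$ have negative sectional curvatures, and choose orthonormal $v,w\in T_xM$. Let $R(s)$ be the Jacobi operator along $s\mapsto\exp_x(sw)$, written in a parallel normal frame. Let $J_s$ solve
$$
J_s''(\tau)+s^2R(s\tau)J_s(\tau)=0,\qquad J_s(0)=v,\quad J_s(1)=0.
$$
Since $H_{sw}v=-J_s'(0)$, Taylor's formula gives
$$
\mathcal E(sw)v=-s^2\int_0^1(1-\tau)R(s\tau)J_s(\tau)\,d\tau.
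$$
Here $J_0=(1-\tau)v$, and the coefficient of $s^k$ in $J_s$ involves only derivatives of $R$ of order at most $k-2$. The coefficient of $s^{k+2}$ in $\mathcal E(sw)v$ is therefore
$$
-\frac{2}{(k+3)!}R^{(k)}(0)v
$$
plus terms involving only lower derivatives of $R$.

In Fermi coordinates $(s,\xi)$, add $-\chi\,\langle S(s)\xi,\xi\rangle\,ds^2$ to the metric. Here $\chi$ is a cutoff equal to one near $x$, and $S$ is a polynomial with small symmetric matrix coefficients. This preserves the geodesic and its parallel frame, and it replaces $R(s)$ by $R(s)+S(s)$ near zero. If $\chi$ is supported where curvature is negative, a small perturbation remains Hadamard.

Choose $S(0),\dots,S^{(n-2)}(0)$ successively, each arbitrarily small, so that the coefficients of $s^2,\dots,s^n$ in $\mathcal E(sw)v$ form a basis of $w^\perp$. Lemma 10 with $W=\mathbb Rw$ gives $\kappa=n-1$. ∎
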